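# Sharp Limits for Community Detection in Exponential Random Graph and Small-world Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when two hidden communities can be detected in sparse networks with dependent edges and many short cycles. Our setting is the Exponential Random Graph Model with a homophily term and a general structural potential. For non-degenerate potentials on edges, triangles, cycles and cliques, detection is possible exactly when a sum of squared Ising correlations exceeds one. For the Newman–Watts Small-world Model with hidden positions, we find the exact threshold at every strength of homophily. In both cases a polynomial-time algorithm succeeds above the threshold, and every estimator fails at and below it. For non-degenerate bounded-degree models with arbitrary subgraph-count potentials, we show that detection is possible in polynomial time whenever it is possible at all. We also show that the threshold fails under heterophily.

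## 1 Introduction

People befriend those who resemble them. They also befriend friends of friends, neighbors and popular individuals. The Exponential Random Graph Model (ERGM) combines these effects by adding a homophily term to a potential that counts triangles, stars and other subgraphs [12]. Small-world models [25, 29] produce clustering by adding random shortcuts to a lattice.

The theory of community detection has mostly kept the first effect alone. In the sparse Stochastic Block Model (SBM) with edge probabilities $a/n$ and $b/n$, the labels can be estimated better than chance if and only if $(a-b)^2>2(a+b)$, and then in polynomial time [7, 20, 22, 23]. The proofs use that edges are independent and that neighborhoods are trees.

Ke and Honorio [18] asked for the limits of community detection in other network models, including ERGMs and small worlds. They obtained non-recoverability conditions from Fano's inequality, without matching algorithms. They mention ERGM potentials over triplets and cliques, but analyze only the edge potential, for which the model is an SBM.

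In this paper we find the exact threshold for a broad class of sparse ERGMs, and we attain it in polynomial time. The potential may be nonlinear, may depend on $n$ and may impose hard constraints. We cut the network into blocks held together by short cycles. The main assumption is that the Ising model on a typical block has a unique Gibbs measure, which is automatic for finite blocks. For small worlds we do not need this assumption. Table 1 lists the results.

The closest earlier work concerns hypergraph block models. There the Kesten–Stigum threshold is achievable [27]. It is sharp for hyperedges of size 3 and 4, but not for all sizes [13, 14]; see also [24]. Hyperedges of size 3 correspond to our networks made only of triangles. Degree heterogeneity with independent edges is treated in [15], and exact recovery with observed positions and logarithmic degrees in [11]. For small worlds, [6] studies recovery of the ring itself, and [26] locates a related spin-glass transition by the replica method. We know of no earlier sharp detection threshold for general ERGM potentials or for small-world lattices.

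Our proofs build on several known ideas. We compare an ERGM with a random gluing of its blocks, in the spirit of the models in [4, 17] and the typed configuration model in [5]. The impossibility proof follows the information recursion of [9, 14], and the correlation inequality of Ding, Song and Sun [8] lets it pass through cycles. The algorithm combines the Kesten–Stigum martingale [19], long-walk matrices [20], held-out data [16] and truncated Gaussian rounding [2].

**Table 1.** Summary of results ($\theta=\tanh\beta$, where $\beta$ is the homophily parameter).

| Model | Detection is possible if and only if | Previous result | Thm. |
|---|---|---|---|
| Unbiased switchable ERGM | $\rho>1$ | None known to us | 1 |
| Cycle and clique potentials | $\sum_F\gamma_F\sum_{x\ne z}\langle\sigma_x\sigma_z\rangle_F^2>1$ | Edges only [20, 22, 23]; triangles only [14, 27] | 2 |
| Local potentials | it is possible in polynomial time | None known to us | 3 |
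| Small-world Model | $\bar c\,\theta^2\sum_x\langle\sigma_0\sigma_x\rangle^2>1$ | None known to us | 4 |

## 2 General Network Models

In this section we state one threshold theorem from which the later results are derived. We write w.h.p. for "with probability tending to one", and $B_L(v)$ for the ball of radius $L$ around $v$.

### 2.1 Exponential Random Graph Model

**Definition 1 (Exponential Random Graph Model).** Let $\beta>0$. Let $\phi=\phi_n\not\equiv-\infty$ be an isomorphism-invariant function from simple graphs on $n$ nodes to $[-\infty,\infty)$. The labels $Y^*\in\{\pm1\}^n$ are uniform, and
$$
\mathbb P(A\mid Y^*=y)\ \propto\ \exp\Big(\phi(A)+\beta\sum_{i<j}A_{ij}y_iy_j\Big).
$$
The model is *sparse* if w.h.p. the maximum degree is $n^{o(1)}$, and for every $\varepsilon>0$ there is $k$ such that w.h.p. the nodes of degree above $k$ have total degree at most $\varepsilon n$.

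An estimator $\hat Y$ sees only $A$ and may use the model parameters. Its *overlap* is $\operatorname{ov}(\hat Y)=\frac1n|\sum_i\hat y_iy_i^*|$. It *detects* the communities if w.h.p. $\operatorname{ov}(\hat Y)$ exceeds a positive constant. Detection is *impossible* if $\operatorname{ov}(\hat Y)\to0$ in probability for every estimator.

For a finite graph $G$, let $\mu_G(\sigma)\propto\exp(\beta\sum_{xz\in E(G)}\sigma_x\sigma_z)$ be the Ising measure, with expectation $\langle\cdot\rangle_G$. On an infinite graph we use the *free* measure, which is the limit along finite induced subgraphs. We put $\theta=\tanh\beta$.

### 2.2 Sites and Blocks

Fix $r\ge3$, and call a cycle *short* if its length is at most $r$.

**Definition 2 (Splitting rule).** A splitting rule is a polynomial-time procedure that partitions the edges at each node into classes, called *sites*. Two edges of a short cycle that meet at a node must lie in the same site of that node. Each site $x$ receives a *type* $t(x)$ from a fixed finite set.

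The *split graph* $H$ has the typed sites as vertices, and each edge of $A$ joins the two sites that contain it. The components of $H$ are the *blocks*. The *placement* $\pi$ maps each site to its node. The *profile* $\mathbf d(i)=(d_t(i))_t$ counts the sites of each type at node $i$.

The *finest* partition joins two edges only when short cycles force it. For example, two triangles that share a node give two blocks, and an edge on no short cycle is a block by itself.

A *switching* exchanges the nodes of two sites that have the same type and whose nodes are at distance greater than $r$.

**Lemma 1.** *A switching yields a simple graph with the same short cycles, viewed as sets of edges. The two nodes remain at distance greater than $r$.*

**Definition 3 (Switchable model).** An ERGM is switchable for a splitting rule if every switching of a graph with $\phi(A)>-\infty$ preserves $\phi$, and the rule returns the same sites and types on the new graph.

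Sections 3 and 4 show that the usual potentials are switchable.

**Definition 4.** A sparse switchable ERGM is:

- *convergent* if the empirical law of the profiles converges in probability to the law of a vector $D=(D_t)_t$ that is not identically zero, and $H$ converges locally in probability to a random rooted typed graph $(\mathbb H,o)$;
- *unordered* if, in addition, the Ising model on $\mathbb H$ almost surely has a unique Gibbs measure;
- *unbiased* if $\frac1n\sum_{i:\mathbf d(i)=\mathbf k}y_i^*\to0$ in probability for every $\mathbf k$.

Local convergence means that the frequency of each finite rooted neighborhood converges to its probability under the limit law.

### 2.3 The Detection Threshold

Let $p_t=\mathbb ED_t$. On the types with $p_t>0$, define
$$
S_{st}=\mathbb E\Big[\sum_{x\ne o,\ t(x)=t}\langle\sigma_o\sigma_x\rangle_{\mathbb H}^2\ \Big|\ t(o)=s\Big],
\qquad
N_{st}=\frac{\mathbb E[D_s(D_t-\mathbf 1_{s=t})]}{p_s}.
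$$
The matrix $S$ measures how information crosses a block, and $N$ counts how it branches at a node. Let $\rho$ be the spectral radius of $SN$. If some entries are infinite, take the supremum over finite truncations of the entries.

**Theorem 1.** *Consider a sparse, switchable, convergent and unordered ERGM.*

*(a) If it is not unbiased, a polynomial-time estimator has $\limsup\mathbb E\operatorname{ov}>0$.*

*(b) If it is unbiased and $\rho\le1$, detection is impossible.*

*(c) If it is unbiased and $\rho>1$, Algorithm 1 detects the communities in polynomial time.*

The algorithm holds out a set $U$ of sites. It builds two subspaces of $\mathbb R^U$ of small dimension, one from the block side of each site and one from its node side. The placement of $U$ is random given the labels. Hence bounded vectors near the two subspaces can be correlated only through the labels.

For $f,g\in\mathbb R^U$, write $(f,g)=|U|^{-1}\sum_uf(u)g(u)$, with norm $\|\cdot\|$, and $\operatorname{cov}(f,g)=(f,g)-(f,1)(g,1)$. The map $\operatorname{clip}_\Lambda$ truncates each coordinate to $[-\Lambda,\Lambda]$. The constants below are fixed in Appendix A.5.

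> **Algorithm 1: Two-sided subspace matching**
>
> 1. Compute $H$ and $\pi$. For sites $x\ne z$ within distance $L$ in $H$ with $|B_L(x)|,|B_L(z)|\le k$, set $K_{xz}=\langle\sigma_x\sigma_z\rangle_{B_L(x)\cap B_L(z)}$. For sites $x\ne z$ on a common node with at most $k$ sites, set $J_{xz}=1$. All other entries are zero.
> 2. Mark each site independently with probability $\varepsilon$. Let $U$ be the set of marked sites of type $t_0$. Let $P$ be the coordinate projection onto unmarked sites, and $P'$ the projection onto unmarked sites with type in $\mathcal C$.
> 3. Let $\Gamma_1$ and $\Gamma_2$ consist of the rows indexed by $U$ of
> $$\lambda^{-\ell}(KPJP')^\ell\operatorname{diag}(w_1(t(x)))\quad\text{and}\quad\lambda^{-\ell}(JPKP')^\ell\operatorname{diag}(w_2(t(x))).$$
> Let $V_a$ be spanned by the left singular vectors of $\Gamma_a$ with singular value above $\delta\sqrt{|U|/|V(H)|}$.
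> 4. By semidefinite programming, maximize $\mathbb E\operatorname{cov}(g_1,g_2)$ to within $0.01$ over centered jointly Gaussian $g_1,g_2\in\mathbb R^U$, subject to
> $$\mathbb Eg_a(u)^2\le\Lambda^2,\qquad\mathbb E\|g_a\|^2\le C_0,\qquad\mathbb E\operatorname{dist}(g_a,V_a)^2\le4\delta^2.$$
> 5. Sample $(g_1,g_2)$ and put $h_a=\operatorname{clip}_{\Lambda'}(\operatorname{proj}_{V_a}\operatorname{clip}_{\Lambda'}g_a)$. Repeat, at most $n$ times, until $\operatorname{cov}(h_1,h_2)\ge1/2$.
> 6. Output independent signs $\hat y_i$. The mean of $\hat y_i$ is $(k'\Lambda')^{-1}\sum_{u\in U:\pi(u)=i}h_1(u)$ if node $i$ has at most $k'$ sites, and zero otherwise.

## 3 Clustered Network Models

In this section we apply Theorem 1 to potentials built from subgraph counts.

### 3.1 Cycle and Clique Potentials

**Definition 5 (Block potential).** Use the finest partition with a single type. A block potential is one that depends only on the isomorphism class of $H$.

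This includes every function of the numbers of edges, triangles, cycles, cliques and other 2-connected subgraphs on at most $r$ nodes.

**Theorem 2.** *Consider a sparse ERGM with a block potential. Suppose that, in probability, the number of blocks isomorphic to $F$ is $(\gamma_F+o(1))n$ for each finite graph $F$, and $|V(H)|/n\to\sum_F\gamma_F|V(F)|>0$. Let*
$$
\rho=\sum_F\gamma_F\sum_{x\ne z}\langle\sigma_x\sigma_z\rangle_F^2,
$$
*where the inner sum is over ordered pairs of vertices of $F$. If $\rho\le1$, detection is impossible. If $\rho>1$, it is possible in polynomial time.*

The assumption on $|V(H)|$ excludes condensation into giant blocks. If the blocks are single edges and triangles, contributing $d_1$ and $d_2$ to the average degree, the condition for detection is
$$
d_1\theta^2+d_2\Big(\frac{\theta}{1-\theta+\theta^2}\Big)^2>1.
$$
For $d_2=0$ this is the SBM threshold. In general, Griffiths' inequality gives $\rho\ge\bar d\theta^2$, where $\bar d$ is the limiting average degree. So at fixed $\beta$ and $\bar d$, the SBM is the hardest model in this class.

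### 3.2 Local Potentials

Stars and paths make the degrees dependent, and the labels may then align with local structure. There is still no computational gap.

**Definition 6 (Local potential).** Fix $\Delta,k\ge1$. A local potential equals $-\infty$ if some degree exceeds $\Delta$. Otherwise it is an arbitrary function of the numbers of nodes having each isomorphism class of rooted ball of radius $k$.

Use the finest partition with $r=2k+1$. The model is *non-degenerate* if for every $\varepsilon>0$ there is $b$ such that, for all $n$, the expected number of sites in blocks larger than $b$ is at most $\varepsilon n$.

Under the degree bound, every function of the counts of finitely many fixed subgraphs is a local potential. The next result needs no convergence assumption.

**Theorem 3.** *In a non-degenerate ERGM with a local potential, if some estimator has $\liminf\mathbb E\operatorname{ov}>0$, then so does a polynomial-time estimator.*

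### 3.3 Heterophily

In the SBM, the threshold is the same for $\beta$ and $-\beta$. Once short cycles are present, the sign matters.

**Proposition 1.** *For every $\beta<0$ and $\varepsilon>0$, there is a sparse, switchable, convergent, unordered and unbiased ERGM with $\rho<\varepsilon$ in which some estimator detects the communities.*

## 4 Small-world Network Models

Here one block contains a site of every node. The estimator is not given the node positions.

**Definition 7 (Small-world Model).** Let $c>0$, and let $d,m\ge1$ be integers, not both equal to $1$. Let $T_n$ be the $d$-dimensional discrete torus of side $n^{1/d}$, with edges between points at $\ell_1$-distance at most $m$. Let $\nu$ be the law of the Newman–Watts graph: place the nodes on $T_n$ by a uniform bijection, and add each remaining pair as a shortcut with probability $c/n$. The Small-world Model is the ERGM with $\phi=\log\nu$.

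Homophily thus acts on both the lattice edges and the shortcuts. The limiting mean number of shortcuts at a node is $\bar c=c\cosh\beta$.

**Theorem 4.** *Let $\chi=\sum_{x\in\mathbb Z^d}\langle\sigma_0\sigma_x\rangle^2\in(1,\infty]$, computed on the infinite lattice of range $m$. For every $\beta>0$, detection in the Small-world Model is impossible if*
$$
\bar c\,\theta^2\chi\le1,
$$
*and it is possible in polynomial time otherwise.*

The shortcuts alone would require $\bar c\,\theta^2>1$, so the lattice reduces the required number by exactly the factor $\chi$. For the ring with four neighbors per node ($d=1$, $m=2$), the transfer matrix of the products $\sigma_x\sigma_{x+1}$ gives
$$
\langle\sigma_0\sigma_x\rangle=v^\top\big(\operatorname{diag}(1,-1)\,T/\tau\big)^{|x|}v,
\qquad T=\begin{pmatrix}e^{2\beta}&e^{-\beta}\\ e^{-\beta}&1\end{pmatrix},
$$
where $\tau$ is the top eigenvalue of $T$ and $v$ is its unit eigenvector.

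## 5 Concluding Remarks

Several questions remain. We treat ordered blocks only for lattices, and we do not compute the optimal overlap. Our results do not cover the Directed Small-world Model of [18], because its posterior is not ferromagnetic. An extension of that kind seems to need an inequality like the one conjectured in [1]. Finally, the estimator in Proposition 1 takes exponential time, and it would be interesting to know whether heterophily creates a computational gap.

# Appendix

## A General Network Models

Let $M=\sum_iy_i^*$, and give each site the spin $\sigma_x=y^*_{\pi(x)}$. Since $\phi$ is isomorphism-invariant, the normalizing constant in Definition 1 depends only on $\sum_iy_i$. Therefore, for some function $\psi$,
$$
\mathbb P(A,y)=\psi\Big(\sum_iy_i\Big)\exp\Big(\phi(A)+\beta\sum_{i<j}A_{ij}y_iy_j\Big),
\qquad M/n\to0\text{ in probability}. \tag{1}
$$
This appendix uses Definition 1 only through (1) and sparsity. When we condition on quantities that converge in probability, we treat them as deterministic convergent sequences, by the usual subsequence argument.

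### A.1 Proof of Lemma 1

Let $v,v'$ be the two nodes and $A'$ the new graph. They are not adjacent and have no common neighbor, so $A'$ is simple. A short cycle of $A$ meets at most one of them, and uses a single site there. It therefore remains a cycle.

Now take a path of length at most $r$ from $v$ to $v'$ in $A'$. In $A$ its ends lie in $\{v,v'\}$. Since these nodes are far apart in $A$, it is a short cycle of $A$. But short cycles remain cycles, a contradiction. Finally, a short cycle of $A'$ through $v$ or $v'$ likewise has its ends in $\{v,v'\}$ when read in $A$, so it is a cycle of $A$. ∎

### A.2 Auxiliary Results

We use standard properties of the Ising model, including the Griffiths and FKG inequalities [10], and the following two results.

**Ding–Song–Sun inequality** [8, Theorem 1.1]. For the ferromagnetic Ising model on a finite graph $G$, with arbitrary external fields in $[-\infty,\infty]$ that are finite at $z$,
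$$
0\le\tfrac12\big(\mathbb E[\sigma_x\mid\sigma_z=1]-\mathbb E[\sigma_x\mid\sigma_z=-1]\big)\le\langle\sigma_x\sigma_z\rangle_G. \tag{2}
$$
The right side is taken at zero field. The lower bound is the FKG inequality.

**Permutation inequality** [21]. Consider a function of independent uniform permutations of sets of total size $s$. If one transposition changes it by at most $a$, then it deviates from its mean by more than $u$ with probability at most $2e^{-u^2/(2sa^2)}$.

**Lemma 2.** *Let $G_n$ have $O(n)$ vertices, and suppose that any $o(n)$ vertices have total degree $o(n)$. Let $\mu$ be the Ising measure on $G_n$, possibly with some spins fixed.*

*(a) If a sample of $\mu$ is within Hamming distance $o(n)$ of a set $E$ with probability at least $1/2$, then $\mu(E)\ge e^{-o(n)}$.*

*(b) Fix $L,k,\varepsilon$. For each $v$ with $|B_{2L+1}(v)|\le k$, let $f_v\in[-1,1]$ depend on the spins in $B_L(v)$. Let $\bar f_v$ be its conditional mean given all other spins. Then $\mu(|\sum_v(f_v-\bar f_v)|>\varepsilon n)\le e^{-\Omega(n)}$.*

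*(c) Suppose no spins are fixed, $G_n$ has $\Theta(n)$ vertices, and its local limit exists and almost surely has a unique Gibbs measure. Then the frequency of any given rooted neighborhood with spins is within $\varepsilon$ of its limiting probability, except with probability $e^{-\Omega(n)}$.*

*Proof.* (a) Map each configuration near $E$ to a nearest point of $E$. This map is $e^{o(n)}$-to-one and changes weights by a factor $e^{o(n)}$.

(b) Color these vertices with $k$ colors so that vertices of equal color are at distance greater than $2L+1$. Given the spins outside the balls of one color, those balls are independent. Apply Hoeffding's inequality to each color.

(c) Let $f_v$ indicate the given neighborhood. By uniqueness, on almost every limit graph $\bar f_o$ converges to its Gibbs expectation as $L\to\infty$, uniformly in the boundary condition. Choose $L$ and then $k$ large, and apply (b). ∎

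### A.3 The Local Limit

Number the sites uniformly at random, so that $A$ is encoded by $(H,\pi)$. Condition on $H$, on $Y^*=y$ and on all profiles. Call a placement *compatible* with $\sigma$ if it has these profiles and $y\circ\pi=\sigma$.

The compatible placements, when they exist, form one orbit of the permutations of sites that preserve type and spin. Their number $Q$ does not depend on $\sigma$, since any two feasible $\sigma$ differ by a type-preserving permutation.

Call a model *regular* if it is sparse, switchable, convergent and unbiased, and $(H,\sigma)$ converges locally in probability to $(\mathbb H,o)$ with the free Ising measure.

**Lemma 3.** *In a sparse switchable model, given also $\sigma$, every placement has conditional probability at most $e^{o(n)}/Q$. If the model is convergent, unordered and unbiased, then it is regular.*

*Proof.* By sparsity, under any placement with the given profiles, at most $b=n^{o(1)}$ sites lie within distance $r$ of a given node. Switchings are reversible by Lemma 1, so they divide the placements of positive probability into classes. On each class $\Omega$ the potential is constant, and $\mathbb P(\pi)\propto\mu_H(y\circ\pi)$.

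Suppose that $\Omega$ contains a placement compatible with $\sigma$. List the sites of one type and spin as $x_1,\dots,x_s$. For $i=1,\dots,s$, either do nothing or switch $x_i$ with some $x_j$, $j>i$. Step $i$ has at least $\max(1,s-i+1-b)$ choices, and different sequences of choices give different permutations. We thus reach at least $s!\,|V(H)|^{-b}$ permutations. Doing this for every type and spin gives
$$
e^{-o(n)}Q\le\#\{\pi\in\Omega:y\circ\pi=\sigma\}\le Q. \tag{3}
$$
These placements are equally likely, which proves the first claim.

For the second claim, let $E=\{y\circ\pi:\pi\in\Omega\}$. By (3),
$$
\mathbb P(\sigma\mid\Omega)\le e^{o(n)}\mu_H(\sigma)/\mu_H(E).
$$
By Lemma 2(c), it suffices to show that $\mu_H(E)\ge e^{-o(n)}$.

Draw $\tau\sim\mu_H$, and choose $\pi\in\Omega$ so that $y\circ\pi$ is closest to $\tau$. For a type $t$, let $E_\pm$ be the set of sites of type $t$ with $\tau_x=\pm1$ and $y_{\pi(x)}=\mp1$. No site of $E_+$ can be switched with a site of $E_-$, since that would reduce the distance. So one of these sets is empty, or both have at most $b$ elements. Moreover, w.h.p.,
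$$
|E_+|-|E_-|=\tfrac12\Big(\sum_{t(x)=t}\tau_x-\sum_id_t(i)y_i\Big)=o(n).
$$
The first sum is $o(n)$ by Lemma 2(c), and the second by unbiasedness and sparsity. Hence $\tau$ is within distance $o(n)$ of $E$, and Lemma 2(a) applies. ∎

Define the *tree of blocks* $\mathbb T$ as follows.

1. The root node has profile $D$ and an independent uniform label.
2. At each site of type $t$ on a node with label $y$, attach an independent copy of $(\mathbb H,o,\sigma)$, conditioned on $t(o)=t$ and $\sigma_o=y$.
3. Put each other site $x$ of that copy on a new node with label $\sigma_x$. Its profile has the law of $D$ biased by $D_{t(x)}$. Repeat step 2 at the remaining sites of this node.

By spin-flip symmetry, the unlabeled structure is independent of the root label. Given that structure, the labels form an Ising Gibbs measure on the glued graph, because the blocks meet only at cut vertices.

**Lemma 4.** *In a regular model, the labeled network, with its sites and types, converges locally in probability to $\mathbb T$.*

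*Proof.* First let $\pi$ be a uniform compatible placement. Explore a neighborhood, revealing $\pi$ as needed. A site of type $t$ and spin $y$ lands on a node of label $y$ with probability proportional to its number of unfilled type-$t$ slots. Such a slot receives a uniform unplaced site of type $t$ and spin $y$. Collisions in a bounded exploration have probability $o(1)$. By regularity and sparsity, the steps converge in law to those defining $\mathbb T$.

Fix a finite neighborhood, meaning the edges and site-node incidences reachable in a given number of steps. One transposition changes the number of roots with this neighborhood by $O(1)$. By the permutation inequality, its frequency deviates by $\varepsilon$ with probability $e^{-\Omega(n)}$. Lemma 3 transfers this bound to the actual placement. ∎

### A.4 Impossibility

The next lemma is a short consequence of (2). On trees, bounds of this kind go back to [9]. Call an observation of a uniform spin *symmetric* if its posterior mean has a symmetric law.

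**Lemma 5.** *Let $\sigma$ follow the free Ising measure on a locally finite graph. Let $B$ be a finite set containing $o,x_1,\dots,x_k$, with repetitions allowed. Given $\sigma$, let $O_1,\dots,O_k$ be independent symmetric observations of $\sigma_{x_1},\dots,\sigma_{x_k}$. Put $q_j=\mathbb E\,\mathbb E[\sigma_{x_j}\mid O_j]^2$. Then*
$$
\mathbb E\,\mathbb E[\sigma_o\mid\sigma_{B^c},O_1,\dots,O_k]^2
\le\mathbb E\,\mathbb E[\sigma_o\mid\sigma_{B^c}]^2
+\sum_j\langle\sigma_o\sigma_{x_j}\rangle^2q_j\Big(1-\max_{i<j}\langle\sigma_{x_i}\sigma_{x_j}\rangle^2q_i\Big),
$$
*where an empty maximum is zero.*

*Proof.* Let $\mathcal F_j$ be generated by $\sigma_{B^c},O_1,\dots,O_j$, and put $u=\mathbb E[\sigma_{x_j}\mid\mathcal F_{j-1}]$. If $|u|=1$, step $j$ reveals nothing about $\sigma$. Suppose $|u|<1$.

Given $\mathcal F_{j-1}$, the spins in $B$ form an Ising model with external fields. By (2) and Griffiths' inequality, $\mathbb E[\sigma_o\mid\mathcal F_{j-1},\sigma_{x_j}]$ is affine in $\sigma_{x_j}$ with slope $\eta\in[0,\langle\sigma_o\sigma_{x_j}\rangle]$. The $j$th increment of the martingale $\mathbb E[\sigma_o\mid\mathcal F_j]$ is therefore $\eta(\mathbb E[\sigma_{x_j}\mid\mathcal F_j]-u)$.

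Let $\xi=\mathbb E[\sigma_{x_j}\mid O_j]$, and let $\mathbb E_0$ denote expectation under its unconditional, symmetric law. Given $\mathcal F_{j-1}$, the variable $\xi$ has density $1+u\xi$ with respect to that law. The updated mean is $(u+\xi)/(1+u\xi)$. So the conditional variance of the update is
$$
\mathbb E_0\frac{\xi^2(1-u^2)^2}{1+u\xi}=\mathbb E_0\frac{\xi^2(1-u^2)^2}{1-u^2\xi^2}\le(1-u^2)q_j.
$$
For $i<j$, Jensen's inequality gives $\mathbb Eu^2\ge\mathbb E\,\mathbb E[\sigma_{x_j}\mid O_i]^2=\langle\sigma_{x_i}\sigma_{x_j}\rangle^2q_i$. Summing the variances of the increments completes the proof. ∎

Let $q(L)$ be the second moment of the conditional mean of the root label of $\mathbb T$, given the structure and the labels at distance greater than $L$.

**Lemma 6.** *If the model is unordered and $\rho\le1$, then $q(L)\to0$.*

*Proof.* View $\mathbb T$ as a multitype branching process whose individuals are blocks and nodes. The *class* of a non-root individual records whether it is a block or a node, and the type of the site through which it was entered.

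The children of a block are the nodes of its sites $x\ne o$, with weights $\langle\sigma_o\sigma_x\rangle^2\in(0,1)$. The children of a node are the blocks of its other sites, with weight $1$. The matrix of mean total weights is
$$
\mathbf B=\begin{pmatrix}0&S\\N&0\end{pmatrix},
$$
and its spectral radius is $\sqrt\rho\le1$.

Define $q_\alpha(L)$ like $q(L)$, for the descendant network of an individual of class $\alpha$. It decreases to a limit $q_\alpha$.

Condition on the first generation, and apply Lemma 5 to the block, or to a one-vertex graph in the case of a node. The observation at a child is its descendant structure with the labels at depth greater than $L$. Descendants of sites outside $B$ add nothing once $\sigma_{B^c}$ is known. Let $L\to\infty$, and then let $B$ exhaust the block. The first term in Lemma 5 vanishes by uniqueness of the Gibbs measure. Averaging over the first generation gives
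$$
q_\alpha\le\sum_{\alpha'}\mathbf B_{\alpha\alpha'}q_{\alpha'}, \tag{4}
$$
with $\infty\cdot0=0$. If the right side is finite and, with positive probability, two children have classes with $q>0$, then (4) is strict.

Suppose the support of $(q_\alpha)$ is nonempty. By (4), each class in it has a positive $\mathbf B$-entry to some class in it. Choose a strongly connected subset $\mathcal D$ of the support with no positive entries to the rest of the support. The submatrix $\mathbf B_{\mathcal D}$ is irreducible and has spectral radius at most $1$, so its entries are finite.

Pair (4) with the left Perron vector of $\mathbf B_{\mathcal D}$. This shows that its spectral radius equals $1$ and that (4) is an equality on $\mathcal D$. Hence an individual with class in $\mathcal D$ almost surely has at most one child with class in $\mathcal D$. Then all row sums of $\mathbf B_{\mathcal D}$ are at most $1$, and those of block classes are less than $1$. Since $\mathcal D$ contains a block class, irreducibility forces spectral radius less than $1$. This is a contradiction.

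Thus every $q_\alpha$ is zero. One more application of Lemma 5, at the root, gives $q(L)\to0$. ∎

**Lemma 7.** *In a regular unordered model with $\rho\le1$, detection is impossible.*

*Proof.* By (1), given $A$ and $M$, the labels follow $\mu_A$ conditioned on having sum $M$. Fix an estimator $\hat Y$ and integers $L,k$. Let $\nu_i$ be the Ising measure on $B_L(i)\subseteq A$ with boundary condition $Y^*$. Put
$$
m_i=\nu_i(y_i),\qquad e_i=\sum_{j\in B_L(i)}\big(y_j^*-\nu_i(y_j)\big).
$$
Call $i$ *good* if $|B_{L+1}(i)|\le k$. By Lemma 4 and the Gibbs property of $\mathbb T$, in probability,
$$
\frac1n\sum_im_i^2\to q(L),\qquad\frac1n\sum_{i\text{ good}}e_i\to0.
$$

Sample $R=\lceil\log n\rceil$ independent uniform nodes. W.h.p. their mutual distances exceed $2L+1$. Let $I$ be the set of good sampled nodes, and let $W=\bigcup_{i\in I}B_L(i)$. Condition on $A$, $\hat Y$, $M$, the sample and the labels outside $W$. The labels in $W$ then follow $\bigotimes_{i\in I}\nu_i$, conditioned on a prescribed sum.

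This sum differs from its mean under the product measure by $\sum_{i\in I}e_i$, which is $o(R)$ w.h.p. A sample of the product measure therefore reaches the prescribed sum after $o(R)$ flips. By Lemma 2(a), the conditioning event has probability at least $e^{-o(R)}$. Hoeffding's inequality now gives $\sum_{i\in I}\hat y_i(y_i^*-m_i)=o(R)$ in probability.

The sample is uniform and $R\to\infty$, so $\frac1n\sum_{i\text{ good}}\hat y_i(y_i^*-m_i)\to0$ as well. Hence, w.h.p.,
$$
\operatorname{ov}(\hat Y)\le\sqrt{q(L)}+\mathbb P_{\mathbb T}\big(|B_{L+1}(\text{root})|>k\big)+o(1).
$$
Let $k\to\infty$, then $L\to\infty$, and use Lemma 6. ∎

### A.5 Analysis of Algorithm 1

**Lemma 8.** *In a regular model with $\rho>1$, Algorithm 1 with suitable constants detects the communities.*

*Proof.* **Step 1: truncation.** Define $\tilde S$ like $S$, with $K_{ox}\langle\sigma_o\sigma_x\rangle$ in place of the squared correlation. Define $\tilde N$ like $N$, counting only nodes with at most $k$ sites. By Griffiths' inequality, $0\le K_{ox}\le\langle\sigma_o\sigma_x\rangle$, and $K_{ox}$ tends to this bound as $k\to\infty$ and then $L\to\infty$. So we can fix $L,k$ and a set of types $\mathcal C$ such that the principal submatrix $(\tilde S\tilde N)_{\mathcal C}$ is irreducible, with spectral radius $\lambda_0>1$.

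Since $K$ and $J$ are symmetric, double counting gives $p_s\tilde S_{st}=p_t\tilde S_{ts}$ and $p_s\tilde N_{st}=p_t\tilde N_{ts}$. Thus $(\tilde N\tilde S)_{\mathcal C}$ is diagonally conjugate to the transpose of $(\tilde S\tilde N)_{\mathcal C}$.

Fix $t_0\in\mathcal C$. Let $w_1$ and $w_2$ be the right Perron vectors of $(\tilde S\tilde N)_{\mathcal C}$ and $(\tilde N\tilde S)_{\mathcal C}$, normalized by $w_a(t_0)=1$ and extended by zero. Fix $\varepsilon>0$ with $\lambda=(1-\varepsilon)^2\lambda_0>1$.

**Step 2: two martingales.** By Lemma 4, at a uniform site $u\in U$ the pair $((\Gamma_1\sigma)_u,(\Gamma_2\sigma)_u)$ has a limit $(X_1^\ell,X_2^\ell)$ on the tree of blocks. The first is a sum over walks on the block side of $u$, and the second over walks on the node side. They are therefore independent given $\sigma_u$.

Distinct walks have distinct endpoints, and these endpoints have conditionally independent descendants. The eigenvector equations make $X_a^\ell$ a martingale in $\ell$, started at $\sigma_u$.

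Since $K_{xz}^2\le K_{xz}\langle\sigma_x\sigma_z\rangle$, the expected sum of squared walk weights after $\ell$ double steps is $O(\lambda^\ell)$. Each walk has at most $k^2$ continuations, each of weight at most $1$. Hence the next martingale increment has variance $O(\lambda^{-\ell})$, and $X_a^\ell$ converges in $L^2$. Also,
$$
\mathbb EX_a^\ell=0,\qquad\mathbb EX_1^\ell X_2^\ell=1.
$$

Fix $C_0>\sup_{a,\ell}\mathbb E(X_a^\ell)^2$ and $\delta=1/(100\sqrt{C_0})$. By $L^2$-convergence, we can fix $\Lambda$ with $\mathbb E(|X_a^\ell|-\Lambda)_+^2<\delta^2$ for all $a,\ell$. Then fix $\Lambda'\ge1$ with $\mathbb E(\Lambda|Z|-\Lambda')_+^2\le\delta^2$, where $Z$ is standard normal. None of these constants depends on $\ell$.

**Step 3: the algorithm finds a correlated pair.** For fixed $\ell$, the entries of $\Gamma_a\sigma$ and the squared row norms of $\Gamma_a$ are bounded local functions. Their averages over $U$ thus converge in probability. In particular, w.h.p. the sum of squared entries of $\Gamma_a$ is $O(\lambda^{-\ell}|U|)$. The definition of $V_a$ then gives
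$$
\dim V_a\le C_1\lambda^{-\ell}n,\qquad\operatorname{dist}(\Gamma_a\sigma,V_a)\le\delta, \tag{5}
$$
with $C_1$ independent of $\ell$.

Let $f_a=\operatorname{clip}_\Lambda(\Gamma_a\sigma)$. W.h.p. we have $\|f_a\|^2\le C_0$ and $\operatorname{dist}(f_a,V_a)\le2\delta$, and
$$
\operatorname{cov}(f_1,f_2)\ge1-2\delta\sqrt{C_0}-o(1)\ge0.97.
$$
So $(Zf_1,Zf_2)$ is feasible in line 4, and the computed solution has value at least $0.96$.

Clipping is a contraction. Therefore $\|h_a\|\le\|g_a\|$ and
$$
\|g_a-h_a\|\le2\|g_a-\operatorname{clip}_{\Lambda'}g_a\|+\operatorname{dist}(g_a,V_a).
$$
The right side has root mean square at most $4\delta$. Hence $\mathbb E\operatorname{cov}(h_1,h_2)\ge0.96-8\delta\sqrt{C_0}=0.88$. Since $\operatorname{cov}(h_1,h_2)\le\Lambda'^2$, each trial in line 5 succeeds with probability bounded below. So line 5 succeeds w.h.p.

**Step 4: every such pair reveals the labels.** The vector $h_a$ lies in
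$$
\mathcal Z_a=\{\operatorname{clip}_{\Lambda'}v:\ v\in V_a,\ \|v\|\le\Lambda'\}.
$$
Let $\Pi$ be the orthogonal projection onto the span of $1$ and $\sigma_U$. We claim that, for large enough $\ell$, w.h.p.
$$
|(h,(I-\Pi)h')|\le\tfrac14\qquad\text{for all }h\in\mathcal Z_1,\ h'\in\mathcal Z_2. \tag{6}
$$

Fix the marks, with $|U|=\Theta(n)$, and first let $\pi$ be a uniform compatible placement. Its law is unchanged if we compose it with a uniform spin-preserving permutation $\zeta$ of $U$. This leaves $\Gamma_1$ unchanged, because its walks use only the placement of unmarked sites. It permutes the rows of $\Gamma_2$ by $\zeta$.

For fixed $h\in\mathcal Z_1$ and $h'\in\mathcal Z_2$, the quantity $(h,(I-\Pi)(h'\circ\zeta))$ has mean zero. One transposition changes it by at most $4\Lambda'^2/|U|$. So its absolute value exceeds $1/8$ with probability at most $2e^{-c_1n}$, where $c_1>0$ does not depend on $\ell$.

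Each $\mathcal Z_a$ has a $1/(16\Lambda')$-net of size at most $(1+32\Lambda'^2)^{\dim V_a}$. Passing to the nets changes the form in (6) by at most $1/8$. Fix $\ell$ so large that, under (5), there are at most $e^{c_1n/2}$ pairs of net points. Then the event that (5) holds and (6) fails has probability $e^{-\Omega(n)}$. Lemma 3 transfers this bound to the actual placement and proves the claim.

Let $e$ be the unit vector in the direction of $\sigma_U-(\sigma_U,1)1$. Then $\|e-\sigma_U\|\to0$ in probability, and by (6),
$$
(h_1,e)(h_2,e)=\operatorname{cov}(h_1,h_2)-(h_1,(I-\Pi)h_2)\ge\tfrac14.
$$
It follows that w.h.p. $|(h_1,\sigma_U)|\ge1/(5\Lambda')$.

By sparsity, fix $k'$ so that w.h.p. at most $|U|/(10\Lambda'^2)$ sites lie on nodes with more than $k'$ sites. The conditional mean of $\sum_i\hat y_iy_i^*$ in line 6 then has absolute value at least $|U|/(10k'\Lambda'^2)=\Omega(n)$. Hoeffding's inequality completes the proof. ∎

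The inequalities above have slack. Once $\ell$ is fixed, all real parameters of the algorithm other than $\beta$ can therefore be taken rational.

### A.6 Proof of Theorem 1

For (a), take a profile $\mathbf k$ that violates unbiasedness. Output $+1$ at nodes with that profile and independent uniform signs elsewhere. For (b) and (c), the model is regular by Lemma 3, so Lemmas 7 and 8 apply. ∎

## B Clustered Network Models

### B.1 Proof of Theorem 2

We first check the remark after Definition 5. In a 2-connected subgraph on at most $r$ nodes, any two edges at a node lie on a short cycle. So the subgraph lifts to $H$. Conversely, two sites of one node cannot be within distance $r$ in $H$. A shortest such path would project to a short cycle that uses two different sites of a node. So these subgraph counts are the same in $A$ and $H$.

By Lemma 1, a switching preserves the finest partition and hence $H$. The model is therefore switchable. Its split graph converges locally to a finite graph. It remains to identify the profiles and to show that there is no bias.

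Condition on $H$ and $Y^*=y$, but not on the profiles. Call a map $\pi$ from sites to nodes *valid* if it produces a simple graph whose sites are exactly the vertices of $H$. Then
$$
\mathbb P(\pi)\propto\mu_H(y\circ\pi)\,\mathbf 1\{\pi\text{ valid}\}.
$$
Let $\mathbb Q$ be the law obtained by drawing $\sigma\sim\mu_H$ and placing each site independently on a uniform node with the matching label. Both communities have size $(1+o(1))n/2$. So, uniformly in $\pi$,
$$
\mathbb Q(\pi)=\mu_H(y\circ\pi)(2/n)^{|V(H)|}e^{o(n)}.
$$

Start from $H$ together with $n$ isolated nodes, and identify the sites with nodes one at a time. Forbid the nodes within distance $r$ of the current site, and the nodes that already hold $\lceil\log n\rceil$ sites. Only $O(n/\log n)$ nodes are forbidden at each step. If all steps obey this restriction, no loop or multiple edge appears, and no short cycle is created or destroyed. The result is then valid. Hence $\mathbb Q(\text{valid})\ge e^{-O(n/\log n)}$, and
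$$
\mathbb P\le e^{o(n)}\mathbb Q. \tag{7}
$$

Let $\gamma=\lim|V(H)|/n$. Under $\mathbb Q$, Lemma 2(c) shows that about half the sites have each spin. By bounded differences, the numbers of sites per node are then approximately Poisson$(\gamma)$ in each community. For any fixed accuracy, these statements fail with probability $e^{-\Omega(n)}$. By (7) they hold w.h.p. in the ERGM.

The model is thus convergent, unordered and unbiased, with
$$
N=\gamma,\qquad S=\gamma^{-1}\sum_F\gamma_F\sum_{x\ne z}\langle\sigma_x\sigma_z\rangle_F^2.
$$
Theorem 1 completes the proof. ∎

### B.2 Proof of Theorem 3

We begin with a lemma.

**Lemma 9.** *Every local potential is switchable.*

*Proof.* Use the finest partition with $r=2k+1$, and color the sites recursively. The color $c_0$ is constant. The color $c_{j+1}(x)$ records two things:

- the rooted ball $B_k(x)$ in $H$, colored by $c_j$;
- the multiset of $c_j$-colors of the sites on $\pi(x)$.

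Let $t(x)=c_{2k}(x)$. This determines all earlier colors, and it takes finitely many values by the degree bound.

Switch two sites $x,x'$ of the same type. By Lemma 1, $H$ is unchanged. Suppose that $c_j$ is unchanged, where $j<2k$. The multiset of $c_j$-colors at each node is unchanged because $c_j(x)=c_j(x')$. The multisets at the two switched nodes are equal because $c_{j+1}(x)=c_{j+1}(x')$. So $c_{j+1}$ is unchanged. By induction, all types and profiles are preserved.

It remains to show that $\mathbf d(i)$ determines $B_k(i)$ in $A$. Unfold the network from $i$ into a tree of blocks, using a fresh copy of a block each time one is entered. By induction on $j\le k$, the color $c_{2j}(x)$ determines the block side of $x$ in this unfolding up to radius $j$. So $\mathbf d(i)$ determines the unfolding up to radius $k$.

The unfolding is a covering of the component of $i$, and every cycle of length at most $2k+1$ lifts to a cycle. Its ball of radius $k$ is therefore isomorphic to $B_k(i)$. Hence switchings preserve $\phi$. ∎

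We now prove the theorem. Suppose that $\mathbb E\operatorname{ov}(\hat Y)\ge4\varepsilon$ for all large $n$, but every polynomial-time estimator has $\liminf\mathbb E\operatorname{ov}=0$.

List the estimators of Theorem 1(a) and (c), over all rational parameters, as $\mathcal A_1,\mathcal A_2,\dots$. A uniform mixture of the first $j$ runs in polynomial time. So there are $n_j\to\infty$ at which $\sum_{i\le j}\mathbb E\operatorname{ov}(\mathcal A_i)\le\varepsilon/j$.

Let $\Xi$ consist of $M$, the isomorphism class of the typed graph $H$, and the multiset of profiles. At $n=n_j$, Markov's inequality gives the following.

- With probability at least $3\varepsilon$, we have $\mathbb E[\operatorname{ov}(\hat Y)\mid\Xi]\ge\varepsilon$.
- With probability at least $1-\varepsilon$, we have $\sum_{i\le j}\mathbb E[\operatorname{ov}(\mathcal A_i)\mid\Xi]\le1/j$.
- By non-degeneracy, there are constants $b_1,b_2,\dots$ such that, with probability at least $1-\varepsilon$, for every $l$ at most $n/l$ sites lie in blocks larger than $b_l$.

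Also $|M|\le n^{2/3}$ w.h.p. For large $j$, choose a value of $\Xi$ with all four properties and condition on it. The conditioned law has the form (1). It is switchable because switchings preserve $\Xi$.

The number of sites cannot be $o(n)$ along a subsequence. If it were, the posterior would be at most $e^{o(n)}$ times the uniform law on labelings, and every overlap would vanish. By compactness, we may therefore pass to a subsequence along which the conditioned model is convergent. The third property makes its limiting blocks finite, so Theorem 1 applies.

Case (b) contradicts the first property. Cases (a) and (c) contradict the second. ∎

### B.3 Proof of Proposition 1

Let $\gamma=\varepsilon/3$, and let $k$ be a large even integer. Use the finest partition with one type. Let $\phi=0$ if $H$ consists of $\lfloor\gamma n\rfloor$ cliques on $k$ vertices and no node has more than $\lceil\log n\rceil$ sites. Let $\phi=-\infty$ otherwise.

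The proof of (7) applies to this model, and the cliques are independent under $\mathbb Q$. As in Appendix B.1, the model is sparse, switchable, convergent, unordered and unbiased, and $\rho$ is given by the formula in Theorem 2.

Under the Ising measure, the spin sum $\Sigma$ of one clique has law proportional to $\binom{k}{(k+\Sigma)/2}e^{-|\beta|\Sigma^2/2}$. So $\mathbb E\Sigma^2$ is bounded uniformly in $k$. The pair correlation is $(\mathbb E\Sigma^2-k)/(k(k-1))$, whose absolute value is at most $1/(k-1)$ for large $k$. Hence $\rho\le\gamma k/(k-1)<\varepsilon$.

Fix $b\ge1$, independent of $k$, with $\mathbb P(|\Sigma|\le b)\ge3/4$. Call a labeling $y'$ *plausible* if $|\sum_iy'_i|\le n^{2/3}$ and at least half the cliques have $y'$-sum in $[-b,b]$. By (7), $Y^*$ is plausible w.h.p.

Now fix $y'$ with $|\sum_iy_i'|\le n^{2/3}$ and overlap at most $1/2$. In each true community, the fraction of nodes with $y_i'=1$ lies in $[1/5,4/5]$. Under $\mathbb Q$, given $\sigma$, the clique sums of $y'$ are independent sums of $k$ independent signs. By the Berry–Esseen theorem, each lies in $[-b,b]$ with probability $O(b/\sqrt k)$.

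For large $k$, the labeling $y'$ is therefore plausible with probability at most $3^{-n}$. By a union bound and (7), w.h.p. every plausible labeling has overlap greater than $1/2$. Exhaustive search finds one. ∎

## C Small-world Network Models

### C.1 Proof of Theorem 4

**Switchability.** Take $r=4$. At each node, let the edges on short cycles form one site, of type 1. Let every other edge form its own site, of type 2. By Lemma 1, switchings preserve the sites and types. They also preserve, up to isomorphism, the subgraph of edges on short cycles, since this is the type-1 part of $H$.

Every edge of $T_n$ lies on a triangle or a square. So every copy of $T_n$ in $A$ lies in that subgraph. Since
$$
\nu(A)\propto\#\{\text{spanning copies of }T_n\text{ in }A\}\cdot\Big(\frac c{n-c}\Big)^{|E(A)|},
$$
the model is switchable.

**Shortcuts.** Given the labels and the hidden bijection, the shortcuts are independent, with odds $ce^{\beta y_iy_j}/(n-c)$. So the model is sparse, and in expectation only $O(1)$ shortcuts lie on short cycles. In each community the number of shortcuts at a node is asymptotically Poisson$(\bar c)$. The labels at the ends of a shortcut asymptotically follow the Ising measure on one edge.

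Hence the model is convergent and unbiased, with $D=(1,\text{Poisson}(\bar c))$. Its limiting blocks are the infinite lattice and the single edge.

**Lattice labels.** Summing over the shortcuts changes the relative weights of the bijections by bounded factors. So, up to bounded factors, the labels on $T_n$ follow $\mu_{T_n}$ conditioned on having sum $M=o(n)$.

This condition has $\mu_{T_n}$-probability at least $e^{-o(n)}$. Indeed, take any configuration and flip an initial segment, in lexicographic order, chosen so that the sum becomes $0$ or $\pm1$. Then flip $o(n)$ more spins to reach $M$. The segment has $O(n^{1-1/d})$ boundary edges, so the energy changes by $o(n)$. The resulting map is $e^{o(n)}$-to-one.

The bound of Lemma 2(b) therefore survives the conditioning. Consequently every subsequential limit of the empirical distribution of translates of the labeling is a translation-invariant Gibbs measure with mean zero.

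Raoufi [28, Theorem 1] proved that every translation-invariant Gibbs measure of this Ising model is a convex combination of the plus and minus states $\mu^+$ and $\mu^-$; see also [3]. So the limit is $\frac12(\mu^++\mu^-)$. The same theorem identifies the free measure with this mixture. Thus the model is regular for every $\beta>0$.

**The threshold.** We have
$$
S=\begin{pmatrix}\chi-1&0\\0&\theta^2\end{pmatrix},\qquad
N=\begin{pmatrix}0&\bar c\\1&\bar c\end{pmatrix}.
$$
If $\chi<\infty$, the characteristic polynomial of $SN$ is $z^2-\bar c\theta^2z-\bar c\theta^2(\chi-1)$. It has exactly one positive root, and its value at $z=1$ is $1-\bar c\theta^2\chi$. If $\chi=\infty$, then $\rho=\infty$. So $\rho>1$ if and only if $\bar c\theta^2\chi>1$, and in that case Lemma 8 gives detection in polynomial time.

Finally, suppose that $\bar c\theta^2\chi\le1$. By the FKG inequality,
$$
\langle\sigma_0\sigma_x\rangle=\mu^+(\sigma_0\sigma_x)\ge\mu^+(\sigma_0)^2\qquad\text{for all }x.
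$$
Since $\chi$ is finite, $\mu^+(\sigma_0)=0$, and the Gibbs measure is unique. The model is then unordered, and Lemma 7 shows that detection is impossible. ∎
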